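# A threshold for locally adjusted random-walk sampling in the directed two-block model

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR) samples a community by ranking nodes according to the mass they receive from random walks started at seed nodes. On directed graphs, Chen, Zhang and Rohe proposed dividing this mass by the in-degree, and suggested that logarithmic expected degree is then enough to recover the seeds' block. We determine what density this kind of method needs in the directed block model with two equal blocks, $N$ nodes, fixed second eigenvalue $\lambda\in(0,1)$, and expected degree $\delta$ at least a large constant times $\log N$. We allow any nonnegative weights on the walk lengths, fixed in advance, and any adjustment computed from a node's neighborhood of fixed radius $r\ge1$. With one seed, the threshold is
$$\delta_r=\exp\sqrt{\tfrac{2}{r+1}\,\log(1/\lambda)\,\log N}.$$
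If $\delta/\delta_r\to0$, every cluster of linear size returned by such a method is asymptotically split evenly between the blocks. If $\delta/\delta_r\to\infty$, one such method misclassifies only $o(N)$ nodes. We also find the threshold for any number of seeds. The lower bound covers adjusted and regularized PPR with every teleportation constant. It is specific to directed graphs, and it can be avoided by dividing by the in-degree at every step.

## 1 Introduction

A researcher who studies one community in a large social network often knows a few of its members and little else. The network's interface may list the accounts that a given account follows and report its number of followers. Targeted sampling uses these queries to find the rest of the community. The usual tool is a random walk from the known members, summarized by the personalized PageRank vector.

Random walks favor popular nodes. On undirected graphs the standard remedy is to divide by the degree (Andersen et al., 2006). Chen, Zhang and Rohe (2020) studied this adjustment under the degree-corrected stochastic block model and extended it to directed graphs, where they divide by the in-degree. Their Corollary 1 asserts exact recovery from one seed when the expected degree $\delta$ is of order $\log N$. It is stated for undirected graphs, with the remark that the proof carries over to directed ones. They also conjecture that a regularized adjustment, which adds a constant to the in-degree, is suitable for local clustering.

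Exact recovery by PPR meets an elementary obstacle. For a fixed teleportation constant, each neighbor of the seed receives mass of order at least $1/\delta$, and only $O(\delta)$ nodes can receive that much. So when $\delta=o(N)$, the seed's neighbors in other blocks rank near the top. This accounts for few errors, however. One could hope to remove them by discarding the first steps of the walk, adding seeds, or refining the adjustment. This paper determines how far those improvements can go on a directed graph.

Statistical work on these methods has mostly treated undirected graphs. Kloumann et al. (2017) derived PPR as a linear discriminant in a symmetric block model. Avrachenkov et al. (2018) studied how the concentration of PPR depends on the number of seeds. Closest in spirit is the work of Li et al. (2019) on general weights. They observed that degree fluctuations drown the signal in long walks, and that dividing by the degree removes this noise. On directed block models, Banerjee et al. (2023) bounded the error of PPR when a constant fraction of the target block is seeded.

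Much is also known about mixing on random directed graphs. Cooper and Frieze (2012) showed that the stationary distribution is asymptotically proportional to the in-degree at the densities considered here. Bordenave et al. (2018) proved cutoff, and approximated the stationary distribution by short walks from the in-degree distribution. Bianchi et al. (2025) described mixing on directed block models. These first-order results appear to support the in-degree adjustment. We show that its success is decided by the error term. We know of no earlier lower bound on directed block models that covers all weights and all local adjustments.

### 1.1 An illustrative calculation

The following heuristic explains the threshold and is not used in the proofs.

A walk from one seed needs about $L=\log N/\log\delta$ steps to reach a typical node. By then, its preference for the seed's block has relative size $\lambda^L$. On an undirected graph this small signal is enough, because dividing the stationary distribution by the degree gives exactly a constant.

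On a directed graph, the same quotient at node $v$ is roughly proportional to the average of $d^{\rm in}_u/d^{\rm out}_u$ over the followers $u$ of $v$. There are about $\delta$ such terms, each fluctuating by about $\delta^{-1/2}$. The average therefore fluctuates by $1/\delta$, however long the walk is run. The signal is visible only if $\lambda^L\gg1/\delta$, that is, roughly, if $(\log\delta)^2>\log(1/\lambda)\log N$.

### 1.2 Main contributions

All results concern the model with two equal blocks, fixed $\lambda$, and $\delta\ge c_0\log N$. For $s$ seeds and adjustments of fixed radius $r$, put
$$L=\frac{\log(N/s)}{\log\delta},\qquad \kappa=\delta^{(r+1)/2}\lambda^{L}. \tag{1}$$

(a) Theorem 1 is a lower bound for all nonnegative weights fixed in advance and all adjustments of radius $r$.

> *If $\kappa\to0$, every initial segment of the ranking contains equally many nodes from the two blocks, up to $o(N)$.*

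In particular, the directed form of the recovery claim of Chen et al. (2020) is false, and regularization does not repair it. The failure persists at degrees larger than every power of $\log N$.

(b) Theorem 2 shows that the bound is attained for every $r$ and $s$.

> *If $\kappa\to\infty$, a single walk length with an explicit adjustment of radius $r$ recovers the target block up to $o(N)$ nodes.*

For $r=1$ this adjustment is the in-degree, which is therefore optimal among adjustments of its radius.

(c) Proposition 1 shows that logarithmic degree and one seed do suffice if the graph is undirected, if one weight is negative, or if in-degrees are used at every step.

Section 2 defines the methods and the model. Section 3 gives the population calculation. Section 4 states the results, and Section 5 discusses their scope. The proofs are in Appendix A.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph on $N$ nodes with adjacency matrix $A$. Its transition matrix is $P_{uv}=A_{uv}/d^{\rm out}_u$, with a zero row if $d_u^{\rm out}=0$. Distributions on $V$ are row vectors. We write $o_P$ and $O_P$ for orders in probability as $N\to\infty$.

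### 2.1 Diffusions and local adjustments

Given a preference vector $\pi$, the *landing probabilities* are $x_t=\pi P^t$. A *diffusion* is a vector
$$p=\sum_{t\ge0}\phi_t\,x_t,\qquad \phi_t\ge0,\quad \sum_t\phi_t<\infty .$$
PPR has $\phi_t=\alpha(1-\alpha)^t$. Heat kernels, lazy walks and walks of one fixed length are also diffusions.

For $r\ge1$, let $W_r(v)$ be the set of nodes within distance $r-1$ of $v$, ignoring edge directions. Let $H_r(v)$ be the directed graph, rooted at $v$, formed by all edges with an end in $W_r(v)$.

**Definition 1.** An *adjustment of radius $r$* assigns to each node a number $w_v=\psi(H_r(v))>0$, where $\psi$ depends only on the isomorphism type of the rooted graph.

The choices $w_v=1$, $w_v=d_v^{\rm in}$ and $w_v=d_v^{\rm in}+\tau$ all have radius one. With PPR weights, they give the PPR, aPPR and rPPR vectors of Chen et al. (2020). If a formula for $w_v$ gives zero, we replace it by one.

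Nodes are ranked in decreasing order of $p^*_v=p_v/w_v$. Ties are broken by independent uniform *priorities* attached to the nodes. The cluster $\mathcal C_n$ consists of the first $n$ nodes.

### 2.2 The directed block model

Let $V=V_1\cup V_2$ with $|V_1|=|V_2|=N/2$. Let $\sigma$ be the column vector equal to $1$ on $V_1$ and $-1$ on $V_2$. Independently for all ordered pairs, including $u=v$,
$$A_{uv}\sim\text{Bernoulli}\big((1+\lambda\sigma_u\sigma_v)\,\delta/N\big).$$
Throughout, $\lambda\in(0,1)$ and $r\geq 1$ are fixed, and $c_0\log N\le\delta\le N/2$ for a large absolute constant $c_0$.

The choices $\pi$, $\phi$ and $\psi$ are deterministic. They may depend on $N$, $\delta$ and $\lambda$ in any way. For $1\le s\le N$, we call $\pi$ *$s$-flat* if its nonzero entries lie in $[1/(Ks),K/s]$, where $K$ is a fixed constant. The main example is the uniform distribution on $s$ seeds.

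## 3 Population Analysis

The population transition matrix is $\mathcal P=\mathbb EA/\delta=(\mathbf 1\mathbf 1^\top+\lambda\sigma\sigma^\top)/N$. If $\pi$ is supported on $V_1$, then
$$\pi\mathcal P^t=(\mathbf 1+\lambda^t\sigma)^\top/N\qquad(t\ge1).$$
Hence every population diffusion with some weight on $t\ge1$ ranks all of $V_1$ above all of $V_2$.

This model is a particularly favorable case of the one used by Chen et al. (2020). Its connectivity matrix is symmetric and positive definite, and all expected in-degrees and out-degrees are equal. Neither of the two biases they identify is present. Any guarantee for their general directed model must therefore respect the lower bound below.

## 4 Adjusted Diffusions in Random Graphs

Recall $L$ and $\kappa$ from (1).

**Theorem 1 (Lower bound).** *Let $\pi$ be $s$-flat and suppose $\kappa\to0$. For every diffusion and every adjustment of radius $r$,*
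$$\max_{0\le n\le N}\Big|\,|\mathcal C_n\cap V_1|-\frac n2\,\Big|=o_P(N).$$

**Theorem 2 (Matching upper bound).** *Let $\pi$ be uniform on $s$ nodes of $V_1$ and suppose $\kappa\to\infty$. Take*
$$p=x_t,\qquad t=\lceil L\rceil+t_0,\qquad w=(d^{\rm in})^\top P^{\,r-1},$$
*where $t_0$ is a sufficiently large constant depending on $\lambda$ and $r$. Then $w$ is an adjustment of radius $r$, and $|\mathcal C_{N/2}\,\triangle\, V_1|=o_P(N)$.*

**Corollary 1 (One seed).** *Let $s=1$ and $\delta_r=\exp\sqrt{\frac{2}{r+1}\log(1/\lambda)\log N}$. Theorem 1 applies if $\delta/\delta_r\to0$, and Theorem 2 applies if $\delta/\delta_r\to\infty$.*

This follows from the identity $\log\kappa=\frac{r+1}2\big(1+\frac{\log\delta_r}{\log\delta}\big)\log(\delta/\delta_r)$. We add three remarks.

(i) Theorem 1 is uniform in $n$. It therefore covers cluster sizes chosen from the data, as in a sweep cut.

(ii) Additional seeds help very little. Theorem 1 applies whenever $s\le N\exp(-C\log^2\delta)$ with a constant $C>(r+1)/(2\log(1/\lambda))$. At logarithmic degree, even $N\exp(-C'(\log\log N)^2)$ seeds are too few, for a suitable constant $C'$.

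(iii) A larger radius changes only the constant in the exponent. With one seed and $\delta=\exp(o(\sqrt{\log N}))$, no fixed radius suffices.

The next result shows that the obstacle lies in the method. The graph itself carries enough information.

**Proposition 1 (Three ways around the bound).** *Let $v_0\in V_1$ be the only seed and let $t=\lceil2\log N/\log\delta\rceil$. For every $\delta$ in the range of Section 2.2, the top $N/2$ nodes under each of the following scores differ from $V_1$ in $o_P(N)$ nodes:*

*(a) the signed combination $x_t-x_{t+1}$;*

*(b) the vector $y_t$, where $y_0$ is the indicator of $v_0$ and $y_{j+1}(v)=\frac1{d_v^{\rm in}}\sum_uA_{uv}\,y_j(u)$;*

*(c) the ratio $x_t(v)/d_v$ in the undirected model with the same edge probabilities.*

The iteration in (b) uses only lists of out-neighbors and follower counts, the same two queries as adjusted PPR. Proposition 1 is a power-method argument, and we claim no novelty for its ingredients. Averaging over neighbors and differencing successive iterates both appear in Becchetti et al. (2017).

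## 5 Discussion

On an undirected graph, one division by the degree turns a random walk into an averaging process. On a directed graph it does so only approximately. Our results show that the cost of this approximation is the gap between degree $\log N$ and degree $\exp(\Theta(\sqrt{\log N}))$.

The results have limits. Theorem 1 concerns exact diffusions, so it does not cover the nonlinear truncation in a push algorithm with a coarse tolerance. It does not cover weights fitted to the observed graph. It says nothing about clusters of size $o(N)$, and the seed's immediate neighbors are certainly informative. Theorem 2 gives almost exact recovery by one member of the class, and PPR itself may need a larger degree. We leave open exact recovery above the threshold and the limiting accuracy when $\kappa$ converges to a positive constant.

## Appendix A: Technical Proofs

The proof of Theorem 1 has three parts. A coupling shows that moving the seeds to the opposite block changes the landing probabilities by $o(\eta)$, where
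$$\eta=\delta^{-(r+1)/2}.$$
Next, the out-degrees just beyond the reach of the adjustment perturb each score by a relative amount of order at least $\eta$. A change of $o(\eta)$ therefore barely alters the ranking. Finally, concentration of measure turns the resulting symmetry into convergence in probability.

### A.1 Basic estimates

Constants $C,c$ may depend on $\lambda,r,K$, and $N$ is large. The norm $\|\cdot\|$ is the Euclidean or operator norm. Put $T=\lceil\log^2N\rceil\le\delta^2$. Let $(X_t)$ be the walk started from $\pi$, killed at nodes of out-degree zero. The symbols $\mathbb P$ and $\mathbb E$ average over both the graph and the walk.

Call $G$ *tame* if all in-degrees and out-degrees lie in $[\delta/2,2\delta]$ and $\|A-\delta\mathcal P\|\le C_1\sqrt\delta$, for a large absolute constant $C_1$.

**Lemma 1.** *$G$ is tame with probability $1-O(N^{-10})$. With $\varepsilon=C\delta^{-1/2}$, the following hold for every tame $G$ and every distribution $\nu$.*

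*(a) $\|P-\mathcal P\|\le\varepsilon$. If $z\mathbf 1=0$, then $\|zP\|\le(\lambda+\varepsilon)\|z\|$. If $h\ge0$ and $\|h\|_1\le1$, then $\|hP^j\|\le4N^{-1/2}+\varepsilon^j\|h\|$.*

*(b) $\|\nu P^t-\nu P^T\|_1\le N^{-3}$ for all $t\ge T$.*

*(c) Let $G'$ be tame and differ from $G$ only in the rows indexed by $I$. Then the adjustments differ at no more than $2|I|(4\delta+1)^r$ nodes, and*
$$\sup_t\|\nu P^t-\nu P'^t\|_1\le2\sum_{j<T}(\nu P^j)(I)+2N^{-3}.$$

*Proof.* The degree bounds follow from Chernoff's inequality. Theorem 5.2 of Lei and Rinaldo (2015) concerns an undirected graph on $n$ nodes with independent edges of probability at most $d/n$, where $d\ge\log n$. It gives $\|A-\mathbb EA\|\le C\sqrt d$ with probability at least $1-n^{-10}$. We apply it to the bipartite graph with biadjacency matrix $A$.

For (a), let $D=\operatorname{diag}(d^{\rm out})$ and write
$$P-\mathcal P=D^{-1}(A-\delta\mathcal P)+D^{-1}(\delta I-D)\mathcal P.$$
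The rows of $\mathcal P$ have norm at most $2N^{-1/2}$, and $\|d^{\rm out}-\delta\mathbf 1\|\le C_1\sqrt{\delta N}$. So both terms have norm $O(\delta^{-1/2})$. The other two claims follow from $\|z\mathcal P\|\le\lambda\|z\|$ and $\|h\mathcal P\|\le2N^{-1/2}$.

For (b), the difference is $(\nu P^{t-T}-\nu)P^T$, whose $\ell_1$ norm is at most $2\sqrt N(\lambda+\varepsilon)^T$.

For (c), $H_r(v)$ is unchanged unless $v$ is within distance $r$ of $I$ in one of the two graphs. The two walks can be run together until they visit $I$. This handles $t\le T$, and (b) handles $t>T$. ∎

If $Z$ is a sum of independent Bernoulli variables with mean $\mu$, then $\mathbb Ey^Z\le e^{-\mu(1-y)}$ for $y\in[0,1]$. Integrating against $dy$ and $(1-y)\,dy$ gives
$$\mathbb E\frac1{1+Z}\le\frac1\mu,\qquad \mathbb E\frac1{(1+Z)(2+Z)}\le\frac1{\mu^2}. \tag{2}$$
Since $\frac1d\le\frac1{d+1}+\frac3{(d+1)(d+2)}$ for $d\ge1$, it follows that
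$$\mathbb EP_{uv}\le\frac3N,\qquad \mathbb E\sum_vP_{uv}^2\le\frac1\delta\Big(1+\frac3\delta\Big). \tag{3}$$
We may reveal a row of $A$ only when the walk first needs it, as in Bordenave et al. (2018). Then (3) gives
$$\mathbb P(X\text{ visits some node twice by time }T)\le3T^2/N. \tag{4}$$

**In Sections A.2–A.6 we assume $\kappa\to0$.** Then $\lambda^L=o(\eta)$ and $L\to\infty$. Also $\log^2\delta=O(\log N)$, so $\delta=N^{o(1)}$.

We use one further observation. Suppose the rows of already seen nodes are revealed one at a time, for as long as at most $N^{o(1)}$ nodes have been seen. A *collision* occurs when a revealed row has an edge to a node seen earlier. Each edge has probability at most $2\delta/N$, so
$$\mathbb P(\text{some collision})\le N^{-1+o(1)}. \tag{5}$$

### A.2 Moving the seeds to the other block

Pair each node $v$ with a mirror node $\bar v$ in the opposite block, and let $\bar\pi(v)=\pi(\bar v)$. The marked edges below play the role of the open edges in the percolation description of broadcasting on trees (Evans et al., 2000).

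**Lemma 2.** *Let $m=\lfloor L\rfloor-r-3$. There is a coupling of two graphs $G,G'$, each distributed according to the model, such that they differ in $O_P(N\delta^{-r-3})$ rows and*
$$\sup_{t\ge m}\|\pi P^t-\bar\pi P'^t\|_1=o_P(\eta).$$

*Proof.* Let $a=(1+\lambda)\delta/N$ and $b=(1-\lambda)\delta/N$. Give each node a *card*, which lists an independent instruction for each mirror pair:

| Instruction | Probability |
|---|---|
| no edge | $(1-a)(1-b)$ |
| edges to both members | $ab$ |
| an edge to the member in $V_1$ | $b(1-a)$ |
| an edge to the member in $V_2$ | $b(1-a)$ |
| a *marked* edge to the member in the cardholder's own block | $a-b$ |

Since $b(1-a)+(a-b)=a(1-b)$, independent cards generate the model. All cards have the same law.

Let $F$ be the set of nodes reachable from the support of $\pi$ by at most $m-1$ marked edges. Counting paths gives
$$\mathbb E|F|\le2Ks\delta^{m-1}\le N\delta^{-r-3}.$$
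Form $G'$ by exchanging the two cards in every mirror pair that meets $F$. This map preserves the probability of each configuration of cards. It is also injective, because in $G'$ the set reachable from the support of $\bar\pi$ by at most $m-1$ marked edges is $\bar F$. It is thus a measure-preserving bijection of a finite space, and $G'$ has the law of the model.

Start a walk $X'$ on $G'$ at $\bar X_0$. As long as fewer than $m$ steps have been taken and all were marked, the two walkers are at mirror nodes holding the same card. Let them follow corresponding edges. A marked edge keeps them at mirror nodes, and an unmarked edge takes them to the same node. After meeting, they move together while outside $F\cup\bar F$.

The walks therefore agree at all times in $[m,T]$ unless one of the following occurs:

1. $X$ visits a node twice by time $T$.
2. Event 1 fails, and the first $m$ steps of $X$ are marked.
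3. Events 1 and 2 fail, and $X$ lies in $F\cup\bar F$ at the meeting time or at a later time up to $T$.

Event 1 is bounded by (4). By (2), a step using a fresh card is marked with probability at most
$$\frac{(N/2)(a-b)}{\delta-a-b}=\frac{\lambda}{1-2/N}.$$
So event 2 has probability $O(\lambda^m)=o(\eta)$.

For event 3, condition on the positions of the marks on the cards of $F$. These determine $F$. The cards remain independent, and those outside $F$ keep their law.

For $u\in F$, an unmarked step from $u$ to a given node has conditional probability at most $4/N$. Indeed, this probability is zero for members of marked pairs and equal for all members of unmarked pairs. Either there are at least $N/2$ of the latter, or $d^{\rm out}_u\ge N/4$.

The first visit described in event 3 is made by such a step or by a step from outside $F$. In both cases the card has not been used before. Event 3 thus has probability at most $8T\,\mathbb E|F|/N\le8\eta^2$.

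For $m\le t\le T$, the $\ell_1$ distance is at most twice the conditional probability of events 1–3 given the cards. Markov's inequality and Lemma 1(b) finish the proof. ∎

### A.3 From additive to relative errors

Fix $\zeta>0$ with $\zeta^3\le(1-\lambda)/8$. Let $k$ be the least integer with $s\delta^k>\zeta N$. For large $N$ we have $|k-L|\le1$, so $k\ge m$ and $r\le k\le\min(\delta,T)$. Put $\Phi=\sum_{t>k}\phi_t$. Call a node $v$ *typical* if

- (T1) $x_t(v)=0$ for all $t<k$;
- (T2) $x_k(v)=0$ or $x_k(v)\ge\zeta^3/N$;
- (T3) $\sum_{t>k}\phi_tx_t(v)\ge\zeta^3\Phi/N$.

Suppose $v$ is typical. Let $(y_t)_{t\ge k}$ be nonnegative numbers such that $y_k=0$ if $x_k(v)=0$. Treating $t=k$ and $t>k$ separately gives
$$\Big|\sum_{t\ge k}\phi_ty_t-p_v\Big|\le\frac{Ne_v}{\zeta^3}\,p_v,\qquad e_v=|y_k-x_k(v)|+\sum_{t>k}\frac{\phi_t}{\Phi}|y_t-x_t(v)|. \tag{6}$$
The last sum is omitted if $\Phi=0$.

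**Lemma 3.** *A uniformly random node is atypical with probability at most $C\zeta+o(1)$, where $C$ does not depend on $\zeta$.*

*Proof.* Let $B_j$ be the set reachable from the support of $\pi$ in at most $j$ steps, with $B_{-1}=\emptyset$. Then $\mathbb E|B_j|\le2Ks\delta^j$. Hence (T1) fails with probability at most $2K\zeta$.

Let $g_j$ be the restriction of $x_j$ to $B_j\setminus B_{j-1}$. Then $g_{j+1}$ is the restriction of $g_jP$ to the complement of $B_j$. Let $\mathcal G_j$ be generated by the rows of $B_{j-1}$. It determines $B_j$ and $g_j$, and leaves the rows on the support of $g_j$ unrevealed. By (3),
$$\mathbb E\big[\|g_j\|_1-\|g_{j+1}\|_1\mid\mathcal G_j\big]\le e^{-\delta}+\frac{3|B_j|}N,\qquad \mathbb E\big[\|g_{j+1}\|^2\mid\mathcal G_j\big]\le\frac{1+3/\delta}{\delta}\|g_j\|^2+\frac9N .$$
Since $k\le\delta$ and $s\delta^{k-1}\le\zeta N$, the vector $g=g_{k-1}$ satisfies
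$$\mathbb E\|g\|_1=1-o(1),\qquad \mathbb E\|g\|^2\le C/(s\delta^{k-1}).$$

For $t\ge k$, put $h=gP^{t-k}$. Entrywise, $x_t\ge h\mathcal P+h(P-\mathcal P)$. Suppose $G$ is tame and $\|g\|_1\ge1/2$. Then every entry of $h\mathcal P$ is at least $(1-\lambda)/(2N)$, and
$$\|h(P-\mathcal P)\|\le\varepsilon\big(4N^{-1/2}+\varepsilon^{t-k}\|g\|\big).$$
Counting the large entries of this vector shows that, for a uniform node $v$,
$$\mathbb P\Big(x_t(v)<\frac{1-\lambda}{4N}\Big)\le o(1)+C\varepsilon^{2(t-k)}\frac{N}{s\delta^k}, \tag{7}$$
uniformly in $t\ge k$.

For $t>k$ the right side is $o(1)$. By Markov's inequality, with probability $1-o(1)$ the times $t>k$ at which $x_t(v)\ge(1-\lambda)/(4N)$ carry at least half of $\Phi$. This gives (T3). If $s\delta^k\ge N/\zeta$, then (7) also gives the required bound for (T2).

Suppose instead that $s\delta^k<N/\zeta$. A node satisfying (T1) but not (T2) is the end of a self-avoiding path $u_0,\dots,u_k$ from the support of $\pi$ with
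$$\frac{K\zeta^3s}{N}\prod_{i<k}d^{\rm out}_{u_i}>1.$$
Sum the left side over all self-avoiding paths present in $G$. Distinct rows are independent and $\mathbb E[A_{uv}d^{\rm out}_u]\le(\delta+1)\mathbb EA_{uv}$. The expected number of such nodes is therefore at most
$$\frac{K\zeta^3s}{N}\cdot Ks\,\big(\delta(\delta+1)\big)^k\le C\zeta^3\frac{(s\delta^k)^2}{N}\le C\zeta N.\qquad∎$$

### A.4 Near ties are rare

Write $Q(Y;\ell)=\sup_y\mathbb P(y\le Y\le y+\ell)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $Y_i$ and $0<\ell_i\le\ell$,
$$Q\Big(\sum_iY_i;\ell\Big)\le C\ell\Big(\sum_i\ell_i^2\big(1-Q(Y_i;\ell_i)\big)\Big)^{-1/2}. \tag{8}$$

**Lemma 4.** *Let $Z_1,\dots,Z_q$ be independent, with $q\le(2\delta)^r$. Suppose each is a sum of independent Bernoulli variables, with mean in $[\delta/2,\delta]$ and variance at least $\delta/4$. Let $Y=\sum_ic_i/(1+Z_i)$, where the $c_i\ge0$ are not all zero. If $\rho=o(\eta)$, then $\mathbb P(|Y-y|\le\rho Y)\to0$, uniformly in $y$ and the $c_i$.*

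*Proof.* Discard the terms with $c_i=0$, and put $Y_i=c_i/(1+Z_i)$. By (8), every atom of $Z_i$ has probability at most $C\delta^{-1/2}$. The values $c_i/(1+z)$ for integers $0\le z\le2\delta$ are at least $c_i/(9\delta^2)$ apart, and $\mathbb P(Z_i>2\delta)\le e^{-c\delta}$. Therefore
$$Q(Y_i;\ell)\le C\big(\ell\delta^{3/2}/c_i+\delta^{-1/2}\big). \tag{9}$$
Take $\ell_i=c\,c_i\delta^{-3/2}$, with $c$ so small that $Q(Y_i;\ell_i)\le1/2$. Let $\Lambda^2=\sum_i\ell_i^2$.

With probability $1-o(1)$, all $Z_i\ge\delta/4$, and so $Y\le4\sum_ic_i/\delta$. The event in the lemma then confines $Y$ to a fixed interval of length $8\rho\sum_ic_i/\delta$. By Cauchy–Schwarz, this length is at most $\beta\Lambda$, where $\beta=C\rho\sqrt{q\delta}=o(1)$.

If some $\ell_i\ge\sqrt\beta\Lambda$, then (9) gives $Q(Y;\beta\Lambda)\le Q(Y_i;\beta\Lambda)\le C(\sqrt\beta+\delta^{-1/2})$. Otherwise (8) gives $Q(Y;\beta\Lambda)\le Q(Y;\sqrt\beta\Lambda)\le C\sqrt\beta$. ∎

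Let $\Theta(\rho)$ be the number of ordered pairs $(v,v')$ with $p_v>0$ and $|p_v^*-p_{v'}^*|\le2\rho\,p_v^*$.

**Lemma 5.** *If $\rho=o(\eta)$ is deterministic, then $\mathbb E\,\Theta(\rho)=o(N^2)$.*

*Proof.* Choose $v,v'$ independently and uniformly. Reveal $H_r(v)$ and $H_r(v')$ by examining only the rows and columns indexed by $W=W_r(v)\cup W_r(v')$.

Let $\mathcal H$ be the event that these two graphs, viewed as undirected multigraphs, are disjoint trees, and that all in-degrees and out-degrees in $W$ are at most $2\delta$. Counting short cycles near the roots and short paths between them gives $\mathbb P(\mathcal H^c)=O(\delta^{2r}/N)=o(1)$.

Let $U$ be the set of nodes with a directed walk of length $r$ to $v$. On $\mathcal H$, the set $U$ is disjoint from $W$ and has size at most $(2\delta)^r$. Each $u\in U$ has exactly one edge into $W$, so
$$d^{\rm out}_u=1+Z_u,\qquad Z_u=\sum_{u'\notin W}A_{uu'}.$$
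Let $\mathcal G$ be generated by $v,v'$, the revealed entries, and all rows outside $U$. Given $\mathcal G$, on $\mathcal H$ the variables $Z_u$ satisfy the assumptions of Lemma 4.

For $k\le t\le T$, define two probabilities conditional on the graph:

- $y_t$ is the probability that $X_t=v$ and $X$ avoids $U$ before time $t-r$;
- $y'_t$ is the probability that $X_t=v'$ and $X$ avoids $U$ before time $t$.

For $t>T$, set $y_t=y_T$ and $y'_t=y'_T$. Put $Y=\sum_{t\ge k}\phi_ty_t$ and $Y'=\sum_{t\ge k}\phi_ty'_t$.

The quantities $Y'$, $w_v$ and $w_{v'}$ are $\mathcal G$-measurable. On $\mathcal H$, a walk counted by $y_t$ leaves $U$ exactly once and then follows the tree to $v$. Hence
$$Y=\sum_{u\in U}\frac{c_u}{1+Z_u},\qquad\text{with }\mathcal G\text{-measurable }c_u\ge0. \tag{10}$$

We claim that, uniformly in $t\ge k$,
$$\mathbb E|y_t-x_t(v)|+\mathbb E|y'_t-x_t(v')|\le N^{-2+o(1)}. \tag{11}$$
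By Lemma 1(b), it is enough to consider $t\le T$.

Averaging over $v'$ bounds the second term by $N^{-1}\mathbb P(X\text{ visits }U\text{ before time }T)$. In a tame graph, a given trajectory does so for at most $T(2\delta)^r$ choices of $v$. This gives the claimed bound.

Averaging over $v$ bounds the first term by
$$N^{-1}\,\mathbb P\big(\text{for some }j<t-r\text{ there is a directed walk of length }r\text{ from }X_j\text{ to }X_t\big).$$
Run the walk, and at each step reveal the rows of all nodes within $r-1$ forward steps of the current node. In a tame graph, only $N^{o(1)}$ nodes are seen. Without a collision, the revealed edges form a tree directed away from $X_0$. In that tree $X_t$ lies more than $r$ levels below $X_j$, so the displayed event is impossible. Now (5) completes the proof of (11).

We have $y_k\le x_k(v)$ and $y_k'\le x_k(v')$, so (6) applies at both nodes when they are typical. By Lemma 3 and (11), outside an event of probability $C\zeta+o(1)$,
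$$|Y-p_v|\le N^{-1/2}p_v,\qquad |Y'-p_{v'}|\le N^{-1/2}p_{v'}.$$
If in addition $(v,v')$ is counted by $\Theta(\rho)$, then $Y>0$ and
$$|Y-Y'w_v/w_{v'}|\le C(\rho+N^{-1/2})\,Y.$$
By (10) and Lemma 4, applied conditionally on $\mathcal G$, this has probability $o(1)$. Finally let $\zeta\to0$. ∎

### A.5 Stability of the ranking

Consider two rankings built with the same weights $\phi$ from vectors $(x_t)$ and $(x_t')$. Define typical nodes in both using the same $k$ and $\zeta$. Let $n_0$ count the nodes that are atypical in either ranking, or whose adjustments or priorities differ. Put $\Delta=\sup_{t\ge k}\|x_t-x_t'\|_1$.

**Lemma 6.** *For every $\rho\in(0,1)$,*
$$\max_n|\mathcal C_n\setminus\mathcal C_n'|\le n_0+\frac{2N\Delta}{\zeta^3\rho}+\Theta(\rho)^{1/2}.$$

*Proof.* Use $y_t=x'_t(v)$ in (6), so that $\sum_ve_v\le2\Delta$. Discard the $n_0$ exceptional nodes and the at most $2N\Delta/(\zeta^3\rho)$ nodes with $e_v>\rho\zeta^3/N$.

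At a remaining node, $x_k(v)=0$ implies $x'_k(v)<\zeta^3/N$, and hence $x'_k(v)=0$ by (T2). So (6) gives $|p'^*_v-p^*_v|\le\rho\,p^*_v$.

Take remaining nodes $v\in\mathcal C_n\setminus\mathcal C_n'$ and $v'\in\mathcal C_n'\setminus\mathcal C_n$. If $p_v=0$, all four scores vanish and both rankings order the pair by the same priorities, which is a contradiction. Hence $p_v>0$. Moreover $p^*_{v'}\le p^*_v$ and $(1-\rho)p^*_v\le(1+\rho)p^*_{v'}$. Every such pair is therefore counted by $\Theta(\rho)$. The two set differences have equal size, and the bound follows. ∎

Lemmas 3, 5 and 6 have the following consequence for two coupled rankings from the model.

> **(S)** Suppose that $\Delta=o_P(\eta)$ for every fixed $\zeta$, and that the adjustments and priorities differ at $o_P(N)$ nodes. Then $\max_n|\mathcal C_n\setminus\mathcal C'_n|=o_P(N)$.

To see this, choose a deterministic $\rho=o(\eta)$ with $\Delta=o_P(\rho)$. Let $N\to\infty$ and then $\zeta\to0$.

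### A.6 Proof of Theorem 1

Fix a sequence $n=n(N)$ and put
$$S=\big(|\mathcal C_n\cap V_1|-|\mathcal C_n\cap V_2|\big)/N.$$
It suffices to show that $S\to0$ in probability. Increasing $n$ by one changes $S$ by $1/N$, so a finite grid of values of $n/N$ then gives uniformity in $n$.

*Step 1: symmetry.* Take the coupling of Lemma 2 and use the same priorities in both graphs. Let $S'$ be the statistic for $(G',\bar\pi)$. Lemma 1(c) and (S) give $S-S'\to0$ in probability. Renaming every node by its mirror shows that $S'$ has the law of $-S$.

*Step 2: the case $s\ge\delta^{2r+6}$.* Suppose $\mathbb P(|S|>2\gamma)\ge2\gamma$ along a subsequence, for some $\gamma>0$. By Step 1, both $\{S>\gamma\}$ and $\{S<-\gamma\}$ eventually have probability at least $\gamma/2$.

Put $\rho=\eta^{3/2}$. Consider the event that $G$ is tame, at most $\gamma N/10$ nodes are atypical, and $\Theta(\rho)\le(\gamma N/10)^2$. For a small enough fixed $\zeta$, it eventually has probability at least $1-\gamma/4$. Intersecting it with the two events above gives events $\mathcal E_+$ and $\mathcal E_-$, each of probability at least $\gamma/4$.

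The probability space is a product, whose coordinate $\xi_u$ consists of the row and the priority of node $u$. We use the convex distance inequality of Talagrand (1995) in the following form. If $\mathbb P(\mathcal E_+)\mathbb P(\mathcal E_-)>e^{-d^2/4}$, there is $\xi\in\mathcal E_+$ such that, for every vector $\omega\ge0$, some $\xi'\in\mathcal E_-$ satisfies
$$\sum_{u\in I}\omega_u\le d\|\omega\|,\qquad I=\{u:\xi_u\ne\xi'_u\}.$$
Here $d$ can be taken to depend only on $\gamma$.

Choose $\omega_u=N^{-1}+\sum_{j<T}x_j(u)$, computed in $\xi$. Lemma 1(a) gives $\|\omega\|\le CT/\sqrt s\le C\delta^{-r-1}$. Thus
$$\frac{|I|}N+\sum_{j<T}x_j(I)=O(\delta^{-r-1})=O(\eta^2).$$
By Lemma 1(c), the rankings of $\xi$ and $\xi'$ have $\Delta=O(\eta^2)$, and their adjustments and priorities differ at $O(N/\delta)$ nodes. Lemma 6 gives $|\mathcal C_n\setminus\mathcal C'_n|\le3\gamma N/10+o(N)$.

But their values of $S$ differ by more than $2\gamma$, which requires $|\mathcal C_n\setminus\mathcal C'_n|>\gamma N$. This contradiction proves the theorem when $s\ge\delta^{2r+6}$.

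*Step 3: the case $s<\delta^{2r+6}$.* Put $j=2r+6$, $B=B_{j-1}$ and $\tilde\pi=x_j$. Form $\tilde G$ by resampling the rows of $B$ independently. Conditionally on the original rows of $B$, the vector $\tilde\pi$ is fixed and $\tilde G$ has the law of the model.

By Lemma 1 and (5), with probability $1-o(1)$ those original rows have degrees in $[\delta/2,2\delta]$ and contain no collision. Condition on such rows. Then $|B|=N^{o(1)}$ and $\tilde\pi(B)=0$. Also $\tilde\pi$ is $s\delta^j$-flat, with constant $2^jK$.

Consider the diffusion $\sum_{t\ge j}\phi_t\tilde\pi\tilde P^{t-j}$ on $\tilde G$. Its value of $\kappa$ is $\lambda^{-j}$ times the original one, so Step 2 applies to it. Our conclusions hold along all deterministic sequences, so they are uniform over the conditioning.

It remains to compare this diffusion with $p$. Set $x'_t=\tilde\pi\tilde P^{t-j}$ for $t\ge j$, and $x'_t=0$ for $t<j$. With this indexing the two diffusions have the same time $k$. By (3) and (4),
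$$\mathbb E\sum_{i<T}(\tilde\pi\tilde P^i)(B)\le T\,\frac{3T^2+3|B|}{N}=N^{-1+o(1)}.$$
Since $x_t=\tilde\pi P^{t-j}$ for $t\ge j$, Lemma 1(c) verifies the assumptions of (S). The two clusters thus differ in $o_P(N)$ nodes, and $S\to0$ in probability.

Any sequence splits into subsequences covered by Steps 2 and 3, which completes the proof. ∎

### A.7 Proof of Theorem 2

We no longer assume $\kappa\to0$. Let $u_0=\mathbf 1^\top/N$, $J=I-\mathbf 1u_0$ and $M=JPJ$. In a tame graph, $zP^t=zM^t$ whenever $z\mathbf 1=0$.

**Lemma 7.** *In a tame graph, $M$ has a real eigenvalue $\hat\lambda$ with $|\hat\lambda-\lambda|\le\varepsilon$. Its spectral projection $\Pi=J\Pi J$ satisfies*
$$\|M^t-\hat\lambda^t\Pi\|\le2(2\varepsilon)^t,\qquad \|\Pi-\sigma\sigma^\top/N\|\le C\varepsilon.$$
*If $\pi$ is a deterministic distribution on $V_1$, then both $\|\pi\Pi-\sigma^\top/N\|$ and $\|\Pi\pi^\top-\sigma/N\|$ are $o_P(N^{-1/2})$.*

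*Proof.* The matrix $M$ is within $\varepsilon$ of the symmetric matrix $\lambda\sigma\sigma^\top/N$. Its resolvent at $z\in\mathbb C$ therefore has norm at most $1/(\operatorname{dist}(z,\{0,\lambda\})-\varepsilon)$ whenever the denominator is positive.

Integrating the resolvent around $|z-\lambda|=\lambda/2$ gives a projection $\Pi$ within $C\varepsilon$ of $\sigma\sigma^\top/N$. It has rank one, so the enclosed eigenvalue is simple and real. Integrating $z^t$ times the resolvent around $|z|=2\varepsilon$ bounds the remainder.

The matrix $\Pi-\sigma\sigma^\top/N$ has rank at most two, so its squared Frobenius norm is $O(\varepsilon^2)$. The nodes of $V_1$ are exchangeable. On the tame event, each row or column indexed by $V_1$ thus has expected squared norm $O(\varepsilon^2/N)$. Averaging with the weights $\pi$ proves the last claim. ∎

The formula for $w_v$ involves only paths and degrees within $W_r(v)$, so $w$ has radius $r$. Let $\mu=(d^{\rm out})^\top/|E|$. Since $(d^{\rm out})^\top P=(d^{\rm in})^\top$, we have $w/|E|=\mu P^r$. This is the approximation to the stationary distribution used by Bordenave et al. (2018). We need its accuracy in the presence of blocks.

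**Lemma 8.** $\ \sup_{t\ge r}\|\mu P^t-\mu P^r\|=O_P\big((\eta+N^{-1/2})N^{-1/2}\big)$.

*Proof.* For $j\le r$, let $f_j=(d^{\rm out})^\top P^j\sigma$. Exchanging the blocks shows that $\mathbb Ef_j=0$.

Resample one row of $A$, and suppose both graphs are tame. The column sums of $P$ are at most $4$, so the entries of $(d^{\rm out})^\top P^i$ are at most $2\delta\,4^i$. Expanding
$$P^j-P'^j=\sum_{i<j}P^i(P-P')P'^{\,j-1-i}$$
then shows that $f_j$ changes by $O(\delta)$. In every graph, $|f_j|\le N^2$. The Efron–Stein inequality gives $\operatorname{Var}f_j=O(N\delta^2)$, and hence $\mu P^j\sigma=O_P(N^{-1/2})$.

Let $z_j=\mu P^{j+1}-\mu P^j$, whose entries sum to zero in a tame graph. There $\|z_0\|=\|d^{\rm in}-d^{\rm out}\|/|E|\le C\varepsilon N^{-1/2}$, and
$$\|z_{j+1}\|\le|z_j\sigma|\,N^{-1/2}+\varepsilon\|z_j\|.$$
Using this for $j<r$ gives $\|z_r\|=O_P((\varepsilon^{r+1}+N^{-1/2})N^{-1/2})$. For $j\ge r$, use $\|z_{j+1}\|\le(\lambda+\varepsilon)\|z_j\|$ and sum the geometric series. ∎

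Now suppose $\kappa\to\infty$. Then $L\le C\log\delta$, so $t\varepsilon\to0$ and $\hat\lambda^t=(1+o(1))\lambda^t$. We also have $\eta=o(\lambda^t)$. Since $L=o(\log N)$, we have $N^{-1/2}=o(\lambda^t)$ as well.

Because $s\delta^t\ge N\delta^{t_0}$,
$$\frac{(2\varepsilon)^t s^{-1/2}}{\lambda^tN^{-1/2}}\le C^t\delta^{-t_0/2}\le C^{t_0+1}\delta^{C'-t_0/2},$$
where $C'$ does not depend on $t_0$. Choose $t_0>\max(2C',r)$, so that this ratio tends to zero.

In a tame graph, $\|\mu-u_0\|\le C\varepsilon N^{-1/2}$, $u_0\Pi=0$ and $\|\pi-\mu\|\le Cs^{-1/2}$. Applying Lemma 7 to $(\pi-\mu)P^t$, and then Lemma 8, gives
$$\Big\|x_t-\frac w{|E|}-\frac{\lambda^t\sigma^\top}N\Big\|=o_P(\lambda^tN^{-1/2}).$$
Hence $x_t(v)/w_v-1/|E|$ has sign $\sigma_v$ at all but $o_P(N)$ nodes. The nodes where it is positive form an initial segment of the ranking, of size $N/2+o_P(N)$. This proves Theorem 2. ∎

### A.8 Proof of Proposition 1

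For the stated $t$, we have $(2\varepsilon/\hat\lambda)^t\le\delta^{-t/3}\le N^{-2/3}$. In each case we show that the score, after positive scaling and subtraction of a constant, is within $o_P(N^{-1/2})$ of $\sigma/N$. The conclusion then follows as in Theorem 2.

(a) Write $\pi-\pi P=(\pi-u_0)(I-M)+(u_0-u_0P)$. The last term has norm at most $\varepsilon N^{-1/2}$. Lemma 7 gives
$$\big\|\hat\lambda^{-t}(x_t-x_{t+1})-(1-\hat\lambda)\sigma^\top/N\big\|=o_P(N^{-1/2}).$$

(b) We have $y_t=R^t\pi^\top$, where $R$ is the transition matrix of the reversed graph. That graph has the same law as $G$. When it is tame, $R\mathbf 1=\mathbf 1$, and so $JR^t=(JRJ)^t$. Lemma 7 for the reversed graph gives $\|\hat\lambda^{-t}Jy_t-\sigma/N\|=o_P(N^{-1/2})$.

(c) The tameness estimate, Lemma 1(a) and Lemma 7 hold in the undirected model with the same proofs. The theorem of Lei and Rinaldo now applies directly, and loops add at most one to the norm. By reversibility, $x_t(v)/d_v=(P^t)_{vv_0}/d_{v_0}$. The argument for (b) therefore applies with $R=P$. ∎
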